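# Polynomial-Time Solution of Two Classes of Stochastic Consumption–Saving Problems with a Safety Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consumption floor makes the life-cycle problem non-convex and its policy discontinuous. Liu and Iskhakov (2026) solve the deterministic problem without a grid, and leave open both error bounds under risk and models with several endogenous states. We prove that two classes of stochastic problems can be solved to $n$ binary digits in time polynomial in $n$ and the horizon $T$. The guarantees known for grid methods are exponential in $n$. The first class is their model with a riskless asset and i.i.d. lognormal income, with fixed parameters and an upper bound on saving. Its expected value function is within $2^{-n}$ of a piecewise polynomial with $O(T^2n^9)$ pieces, however degenerate the switching points are. The second class has any fixed number of states and choices, semialgebraic constraints, power or logarithmic payoffs, controlled growth, and a nondegenerate lognormal shock to every state. Here the cost is also polynomial in a scale parameter that bounds the inverse shock size. This class covers persistent earnings, medical expenses and several assets, provided returns are risky. Replacing its shocks by a two-node quadrature rule makes the same task #P-hard.

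**Keywords:** dynamic programming, consumption floor, non-convex optimization, computational complexity

**JEL codes:** C61, C63, D15, E21

## 1 Introduction

Since Hubbard et al. (1995), life-cycle models have routinely combined income risk with a means-tested consumption floor. The floor creates competing local optima, and consumption jumps where the agent switches between them. Each jump leaves a trace in earlier periods, and these traces accumulate during backward induction.

The standard solvers extend the endogenous grid method of Carroll (2006) with an upper-envelope step (Fella, 2014; Iskhakov et al., 2017; Druedahl and Jørgensen, 2017). Their accuracy is tied to an asset grid and a quadrature rule. Liu and Iskhakov (2026), henceforth LI, remove the grid in deterministic models by tracking a finite tree of affine policy segments. Under risk the segments are no longer affine. LI then use certainty-equivalent approximations, whose error cannot be made arbitrarily small by additional computation. They name error bounds, discrete choices and multiple endogenous states as open directions.

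This paper asks whether the stochastic problem itself can be solved to any precision at a cost polynomial in the number of digits. We give two positive answers.

The first concerns LI's Example 1, with a riskless asset and i.i.d. lognormal income. We fix the parameters and bound saving from above. Theorem 1 shows that the expected value function can be described to $n$ digits by $O(T^2n^9)$ polynomial segments. Theorem 2 computes the value function, and the graph of the optimal saving policy including its jumps, in time polynomial in $T$ and $n$. No concavity or genericity is assumed.

The difficulty is that inverting the endogenous grid map can split each segment into many, in every period. We show that this does not compound. Fine segments need to be split only where the map is nearly flat. There the map compresses them so strongly that the next lognormal shock erases them at their own level of precision. Each fine segment is therefore charged only once per level.

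The second answer, Theorem 3, allows any fixed number of states and choices and arbitrary semialgebraic constraints. It requires power or logarithmic payoffs, a growth condition, and a nondegenerate lognormal shock to every state. It covers all three of LI's examples, with no bound on saving, once the asset return is lognormal. The cost is polynomial in the inverse return volatility. Proposition 1 shows that the same class is #P-hard when the shocks are replaced by a two-node quadrature rule. Discretizing the shocks can thus turn a tractable problem into an intractable one.

General complexity guarantees for stochastic dynamic programs are polynomial in the inverse error, hence exponential in $n$ (Chow and Tsitsiklis, 1989; Rust, 1997; Halman and Nannicini, 2019; Belomestny and Schoenmakers, 2024). It is known that analytic noise can do better in special settings. Fang and Oosterlee (2009) obtain exponential convergence for one-dimensional Bermudan options, and Glau et al. (2019) run backward induction with polynomials and conditional moments. Braverman et al. (2012) compute invariant measures of uncontrolled systems with Gaussian noise in time polynomial in $n$, assuming that the required integrals can be computed that fast. Theorem 3 builds on this idea. It does not apply to the riskless model, because the lognormal density is not analytic at zero. For that model we count discs of analyticity, in the spirit of Yomdin (1991), and use LI's monotone-saving argument. We know of no earlier bound polynomial in $T$ and $n$ for either class.

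Section 2 sets out the models. Section 3 treats the riskless model and Section 4 the models with several states. Section 5 concludes. Proofs are in Appendix A.

## 2 Life-Cycle Models with Lognormal Risk

### 2.1 A riskless asset

Utility is $u(c)=(c^{1-\gamma}-1)/(1-\gamma)$ with $\gamma>0$, and $u=\log$ when $\gamma=1$. Income is i.i.d. with $\log Y\sim\mathcal N(\mu,\sigma^2)$ and $\sigma>0$. The discount factor is $\beta\in(0,1)$, the gross return is $R>0$, the floor is $\underline x>0$, and saving is at most $\bar a>0$. These parameters are fixed rational numbers. With $V_T=u$, the Bellman equation for $t<T$ and $x\ge\underline x$ is

$$
W_t(a)=\beta\,\mathbb E\,V_{t+1}(\max\{Ra+Y,\underline x\}),\qquad
V_t(x)=\max_{0\le a\le\bar a,\ a<x}\{u(x-a)+W_t(a)\}. \tag{1}
$$

For this model, $C$ denotes positive constants that depend only on the parameters. The density $f$ of $Y$ extends holomorphically to $\operatorname{Re}y>0$. Its formula gives

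$$
|f(y)|+|f'(y)|\le C\exp\{-(\log|y|)^2/C\},\qquad \operatorname{Re}y>0. \tag{2}
$$

### 2.2 Risky returns and several states

Now the state is $x\in\mathbb R^d_{++}$ and the choice is $v\in\mathbb R^{d'}_{++}$. The agent maximizes $\mathbb E\sum_{t\le T}U_t(v_t)$ over non-anticipative policies, with discounting included in $U_t$. The value is $V_1(x_1)$. Logarithms act coordinatewise, and $\|\cdot\|$ is the maximum norm.

**Assumption 1.** All data are rational, and for some integer $K\ge1$:

(i) The feasible pairs $(x,v)$ form a semialgebraic set $\Gamma_t$, given by a Boolean combination of polynomial inequalities. Every $x$ has a feasible $v$.

(ii) $U_t$ is a linear combination of logarithms $\log v_j$ and power products $\prod_jv_j^{e_j}$.

(iii) $\log X_{t+1}=A_t\log v_t+b_t+\Sigma_t\varepsilon_{t+1}$, where the $\varepsilon_t$ are independent standard normal vectors and $\Sigma_t$ is invertible.

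(iv) The entries of $A_t,b_t,\Sigma_t,\Sigma_t^{-1}$, the exponents in $U_t$, and the sum of the absolute coefficients of $U_t$ are at most $K$ in absolute value. On $\Gamma_t$,
$$\|\log v\|\le K(1+\|\log x\|),\qquad \|A_t\log v+b_t\|\le\|\log x\|+K.$$

Condition (i) admits floors, asset tests, tax brackets, fixed adjustment costs and discrete choices. It requires neither convexity nor continuity.

### 2.3 Computational conventions

Time is counted in bit operations. The integers $T$, $K$ and $n$ are written in unary, and polynomials are written densely. Quantifiers can be eliminated in polynomial time from real algebraic formulas with a fixed number of variables (Basu et al., 2006, Chapter 14).

We also need the following integration tool. Lairez et al. (2019) give a fast algorithm for each fixed set, whereas we need a bound that is uniform in the set. We include a proof, which combines cylindrical projection with a simple form of the complex cells of Binyamini and Novikov (2019).

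**Lemma 1** (volumes). *Let a semialgebraic set $S$, contained in a given rational box, be described by a formula with a fixed number of variables. In time polynomial in the input length and $n$ one can compute:*

*(a) the volume of $S$ within $2^{-n}$;*

*(b) a rational piecewise polynomial within $2^{-n}$ of the slice volume $F(s)=\operatorname{vol}\{y:(s,y)\in S\}$, outside explicit intervals of total length at most $2^{-n}$.*

## 3 Bisection Algorithm for the Riskless Model

### 3.1 The size of the solution

Let $a_t(x)$ be the largest maximizer in (1), with $a_T=0$. The marginal value of resources before the transfer is $g_t(x)=u'(x-a_t(x))$ for $x>\underline x$, and $g_t(x)=0$ for all real $x\le\underline x$. Write $w_t=W_t'$, and define the endogenous grid map
$$\chi_t(a)=a+w_t(a)^{-1/\gamma}.$$

**Lemma 2** (basic properties). *Maximizers in (1) exist, $a_t$ is nondecreasing, and $x-a_t(x)\ge1/C$. On $[-1,\bar a+1]$,*
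$$
w_t(a)=\beta R\int_{Ra}^\infty g_{t+1}(\xi)f(\xi-Ra)\,d\xi,\qquad 1/C\le w_t\le C,\qquad |w_t'|\le C. \tag{3}
$$
*If $x>\underline x$ and $a=a_t(x)\in(0,\bar a)$, then $x=\chi_t(a)$ and $g_t(x)=w_t(a)$.*

The map $\chi_t$ may fold, and it may be almost constant on long intervals. The next theorem needs no control over either possibility.

**Theorem 1** (polynomial size). *In model (1), for all $t<T$ and $n\ge1$, the interval $[0,\bar a]$ can be divided into at most $CT^2n^9$ intervals, on each of which $W_t$ and $w_t$ are within $2^{-n}$ of polynomials of degree at most $Cn$.*

### 3.2 Counting the segments

We follow the solution at several precisions at once. Put
$$
r_0=\frac1{C_0T},\qquad L_j=\log\frac1{r_j},\qquad L_{j+1}=L_j^{3/2},\qquad \tau_j=r_{j+1}^6.
$$
Level $j$ has spatial resolution $r_j$ and tolerance $\tau_j$. Let $m$ be the first index with $\tau_m\le2^{-n}$. The constants $A$, $B$ and $C$ in this subsection do not depend on $C_0$, which is chosen last and sufficiently large.

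Write $D(a,\rho)$ for an open complex disc, and $[h]=|h|+|h'|$. The *diameter* of a disc means its intersection with the real axis. The functions in the next two definitions are real on the diameter.

**Definition 1.** A *tower* for $w_t$ at $a$ consists of radii $r_0=\rho_0\ge\dots\ge\rho_m$, with $\rho_j\ge r_j$, and holomorphic functions $h_j$ on $D_j=D(a,\rho_j)$ such that
$$
[h_0]\le A\ \text{ on }D_0,\qquad [w_t-h_j]\le\tau_j\ \text{ on }D_j\cap\mathbb R,\qquad [h_{j+1}-h_j]\le\tau_j\ \text{ on }D_{j+1}.
$$

Given a tower at every $a$, the *mass* $M_j=\int_0^{\bar a}da/\rho_j(a)$ measures the number of segments needed at level $j$.

**Definition 2.** A *stack* for $g_t$ at $x$ consists of radii $Rr_0=s_0\ge\dots\ge s_m$, with $s_j\ge Rr_j$, and holomorphic functions $G_j$ on $D(x,s_j)$ with $|G_j|\le B$. Level $j$ is *idle* if $s_j=Rr_j$, and then $G_j=0$. Otherwise it is *active*, and we require:

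- $|g_t-G_j|\le B\tau_j/s_j$ on the diameter of $D(x,s_j)$;
- $|G_{j+1}-G_j|\le B\tau_j/s_j$ on $D(x,s_{j+1})$, if level $j+1$ is also active.

An idle level carries no information about $g_t$. The next lemma shows that none is needed, and that taking expectations loses no radius.

**Lemma 3** (expectation). *If $g_{t+1}$ has a stack at $Ra$, then $w_t$ has a tower at $a$ with $\rho_j=s_j/R$.*

**Lemma 4** (maximization). *Suppose that $w_t$ has a tower at every $a\in[0,\bar a]$, with Borel radii and masses $M_j$. Then $g_t$ has a stack at every $x\in[0,R\bar a]$, with Borel radii. Moreover, there are numbers $k_j,\Delta_j\ge0$ such that*
$$
k_0\le C/r_0,\qquad k_j\le CL_jk_{j-1}+4\Delta_j\quad(1\le j<m), \tag{4}
$$
$$
\int_0^{R\bar a}\frac{dx}{s_j(x)}\le(1+4r_0)(M_j-\Delta_j)+CL_j^2\Big(\frac1{r_0}+\sum_{i<j}k_i\Big)\quad(1\le j\le m). \tag{5}
$$
*At $t=T$ the conclusion holds with $M_j=\Delta_j=k_j=0$.*

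Here $\Delta_j$ is the level-$j$ mass lying where $\chi_t$ is nearly flat. By (4) it creates segments at finer levels, and by (5) it disappears from its own level. This subtraction is what makes the count polynomial.

### 3.3 The algorithm

The towers are used only in the analysis. The algorithm finds its segments by bisection.

**Algorithm 1** (working precision $q$). Let $k=O(q)$ be the degree bound of Theorem 1 at precision $q$, and set $e_T=0$. For $t=T-1,\dots,1$:

1. Apply (1) to $\widetilde W_{t+1}$, or to $V_T=u$, using Lemma 1(b). This gives a piecewise polynomial $\widehat W$ within $e_{t+1}+2^{-q}$ of $W_t$. Put $e=e_{t+1}+2^{1-q}$.
2. Starting with $I=[0,\bar a]$, compute the $L^2(I)$ projection $p$ of $\widehat W$ onto polynomials of degree at most $k$. Accept $p$ if $|\widehat W-p|\le(k+2)e$ on $I$. Otherwise bisect $I$ and repeat on both halves.
3. Round the accepted polynomials with uniform error at most $e$. Call the result $\widetilde W_t$, and set $e_t=(k+4)e$.

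**Theorem 2** (polynomial time). *In model (1), with a suitable $q$, Algorithm 1 approximates every $W_t$ within $2^{-n}$ on $[0,\bar a]$ in time polynomial in $T$ and $n$. For rational $x\ge\underline x$, one can compute $V_t(x)$ within $2^{-n}$, and a number $\hat a$ with*
$$
a_t(x)-2^{-n}\le\hat a\le a_t(x+2^{-n})+2^{-n},
$$
*in time polynomial in $T$, $n$ and the length of $x$.*

The last statement concerns the true optimal policy. For example, if saving jumps over a given level with margin greater than $2^{-n}$ on both sides, bisection in $x$ locates that jump within $2^{1-n}$.

## 4 Moment Algorithm for Models with Several States

With several assets, policy cells have no natural order. Under Assumption 1 none is needed, because only polynomially many moments of the value function must be passed to the preceding period.

Truncate states and choices to boxes $\Omega$ and $\Omega'$. Divide these into *dyadic boxes*, meaning products of intervals with endpoints $2^i$ and $2^{i+1}$. Let $\widetilde U_t(v)$ and $\widetilde p_t(x'\mid v)$ approximate the payoff and the transition density by polynomials on these boxes.

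**Algorithm 2.** Set $\widetilde V_{T+1}=0$. For $t=T,\dots,1$:

1. On every dyadic box in $\Omega$, compute the moments $\int\widetilde V_{t+1}(x')\,x'^{\alpha}\,dx'$ up to the degree of $\widetilde p_t$, using Lemma 1(a).
2. Form the piecewise polynomial $\widetilde Q_t(v)=\widetilde U_t(v)+\int_\Omega\widetilde V_{t+1}(x')\,\widetilde p_t(x'\mid v)\,dx'$, and round its coefficients.
3. Represent $\widetilde V_t(x)=\sup\{\widetilde Q_t(v):(x,v)\in\Gamma_t\}$ on $\Omega$ by quantifier elimination.

**Theorem 3.** *Fix $d$ and $d'$. Under Assumption 1, for rational $x_1$, Algorithm 2 yields $V_1(x_1)$ within $2^{-n}$ and a semialgebraic Markov policy whose expected payoff from $x_1$ is at least $V_1(x_1)-2^{-n}$. The running time, and hence the size of the policy, is polynomial in $T$, $K$, $n$ and the input length.*

*Remark.* A finite state that is set by the agent's choice, such as retirement status, only requires one family of moments for each of its values.

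LI's three examples have i.i.d. log income, AR(1) log income, and AR(1) log earnings together with AR(1) log medical expenses. Their innovations are Gaussian.

**Corollary 3.1.** *Take any of these examples, with fixed rational parameters and no bound on saving. Let returns be i.i.d. lognormal and independent of income, with rational log standard deviation $\sigma_R\in(0,1]$. Start from rational cash of at least $\underline x$ and rational levels of the income components. Then the value within $2^{-n}$, and a $2^{-n}$-optimal policy, can be computed in time polynomial in $T$, $n$, $1/\sigma_R$ and the input length.*

The continuous distribution of the shocks is essential. The following reduction is of the kind used by Dyer and Stougie (2006) for stochastic programs.

**Proposition 1.** *In Assumption 1 with $d=1$ and $d'=2$, replace the normal shock by its two-node Gauss–Hermite rule, $\varepsilon=\pm1$. Computing $V_1(x_1)$ within $2^{-n}$ is then #P-hard. This holds already for a saving problem with log utility, age-dependent utility weights and volatilities, and a floor in the last period.*

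## 5 Conclusion

Kinks and jumps do not prevent high-precision solution of stochastic safety-net models in polynomial time. With one riskless asset, bounded saving and i.i.d. lognormal income, monotone saving and the flatness of the density at zero keep the number of segments polynomial. Under Assumption 1, the return shocks do this work in any fixed dimension.

These are complexity results. The exponents are large, and we have not implemented the algorithms. The riskless model with unbounded saving or persistent income is not covered by either theorem and remains open.

## Appendix A Mathematical Proofs

Below, "poly" denotes an effectively computable polynomial in the quantities named in the statement being proved.

### Proof of Lemma 1

Eliminate quantifiers and rescale so that $S\subset[0,1]^k$. We use induction on $k$. The case $k=1$ is root isolation, and (b) implies (a) by integration.

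Let $P_k$ be the squarefree part of $x_k(x_k-1)$ times all nonzero polynomials defining $S$. Recursively, let $P_{j-1}$ be the squarefree part of
$$x_{j-1}(x_{j-1}-1)\operatorname{Res}_{x_j}(P_j,\partial P_j/\partial x_j).$$
These nonzero integer polynomials are computable in polynomial time. Let $N$ bound their degrees.

On the polydisc of radius 2, all their integer factors are at most $2^{\rm poly}$ in modulus. So wherever $|P_{j-1}|\ge2^{-\rm poly}$ on that polydisc, the resultant has a lower bound of the same form. So does the leading coefficient of $P_j$, which divides the resultant.

Take $q=O(n)$ and $\eta=8^{-q}/N$. Fix $y_1\in[0,1]$ at distance $\varrho\ge\eta$ from the complex roots of $P_1$, and put $\phi_1(\zeta)=y_1+\varrho\zeta/2$ on the unit disc. Call $(y_2,\dots,y_j)\in[0,1]^{j-1}$ *good* if each $y_i$ is at distance at least $\eta$ from the roots of $P_i(y_1,\dots,y_{i-1},\cdot)$.

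For each good point we construct holomorphic functions $\phi_j(\zeta)$ on a disc of radius $1/\rm poly$, real for real $\zeta$, such that
$$\phi_j(0)=y_j,\qquad|\phi_j|\le2,\qquad|P_j(\phi_1,\dots,\phi_j)|\ge2^{-\rm poly}.$$
These properties hold for $j=1$.

Given $\phi_1,\dots,\phi_{j-1}$, the roots $z_i(\zeta)$ of $P_j(\phi_1,\dots,\phi_{j-1},\cdot)$ are simple and holomorphic. Cauchy's root bound and the product formula for the resultant place their mutual distances between $2^{-\rm poly}$ and $2^{\rm poly}$. Apply the Borel–Carathéodory inequality to $\log(z_i-z_l)$. After shrinking the disc by a polynomial factor, the displacements $\delta_i=z_i(\zeta)-z_i(0)$ satisfy
$$|\delta_i-\delta_l|\le|z_i(0)-z_l(0)|/(16N).$$
For $y=y_j$, put
$$d_i=|y-z_i(0)|,\qquad\omega_i=d_i^{-2}\Big/\sum_ld_l^{-2},\qquad\phi_j=y+\sum_i\omega_i\delta_i,$$
extended continuously to the real roots. If root $l$ is nearest to $y$, then $\omega_i\le d_l/d_i$, $|\partial_y\omega_i|\le4\omega_i/d_l$ and $|\delta_i-\delta_l|\le d_i/(8N)$. Therefore
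$$|\partial_y\phi_j-1|\le\tfrac12,\qquad|(\phi_j-z_i(\zeta))-(y-z_i(0))|\le d_i/4.$$
This gives the required bounds, since $0$ is a root. For real $\zeta$, conjugate symmetry makes $\phi_j$ real. The map $y\mapsto\phi_j$ then fixes the constant roots $0$ and $1$, so it is an increasing bijection of $[0,1]$.

Let $\kappa\ge1/\rm poly$ be the final radius. For good $y$ and real $\zeta$, the curve $\phi(\zeta)$ avoids $P_k=0$, so its membership in $S$ is constant. Changing variables one coordinate at a time gives
$$
\Big|F(\phi_1(\zeta))-\int_{y\in S,\ y\text{ good}}\ \prod_{j\ge2}\partial_{y_j}\phi_j\;dy_2\cdots dy_k\Big|\le3kN\eta.
$$
The integral is holomorphic in $\zeta$ and bounded by $2^k$. Thus, within distance $\kappa\varrho/16$ of $y_1$, $F$ is within $O(8^{-q})$ of a polynomial of degree $q$. Interpolation at $q+1$ equally spaced rational points amplifies errors by $O(2^q)$. The values at these points are computed by induction.

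Finally, approximate the roots of $P_1$ and bisect $[0,1]$. This produces $O(N\kappa^{-1}\log(1/\eta))$ such intervals, covering all but length $O(N\eta)$. ∎

### Proof of Lemma 2

Let $\|W_t\|$ be the supremum of $|W_t|$ on $[0,\bar a]$. Since $u(c)\le c$, we have $u(\underline x)-\|W_t\|\le V_t(x)\le x+\|W_t\|$. Hence $\|W_{t-1}\|\le\beta(C+\|W_t\|)$, and $|V_t(x)|\le C(1+x)$. Differentiating the density in (1) shows that $W_t$ is smooth, with $|W_t'|+|W_t''|\le C$ on $[-1,\bar a+1]$.

Because $u'(0+)=\infty$, the objective decreases in $a$ when $x-a<1/C$. So maximizers exist, and consumption $c_t(x)=x-a_t(x)$ is bounded below.

Monotonicity follows as in LI's Theorem 3. Suppose that $x<x'$ had maximizers $a>a'$. Adding the two optimality inequalities would give $u(x-a)+u(x'-a')\ge u(x-a')+u(x'-a)$, contrary to strict concavity.

Holding saving fixed gives, for $0<h<1/C$,
$$
u'(c_t(x)+h)\le\frac{V_t(x+h)-V_t(x)}h\le u'(c_t(x+h)-h). \tag{A.1}
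$$
So $V_t$ is Lipschitz with derivative $g_t$ almost everywhere, which proves the formula in (3). The lower bound on $w_t$ follows from $g_{t+1}(x)\ge u'(x)$ for $x>\underline x$. The last assertion is the first-order condition. ∎

### Proof of Lemma 3

Write $g=g_{t+1}$ and $b_j=Ra+s_j$. For $z\in D_j$, define
$$
h_j(z)=\beta R\int_{Rz}^{b_j}G_j(\xi)f(\xi-Rz)\,d\xi+\beta R\int_{b_j}^\infty g(\xi)f(\xi-Rz)\,d\xi,
$$
where the first integral follows the straight segment. On both paths $\operatorname{Re}(\xi-Rz)>0$, so $h_j$ is holomorphic. Since $f$ vanishes at zero, $h_j'$ is obtained by replacing $f$ with $-Rf'$. As $G_0=0$, (2) and $|g|\le C$ give $[h_0]\le A$, with $A$ depending only on the parameters.

For real $z$, (3) gives
$$w_t-h_j=\beta R\int_{Rz}^{b_j}(g-G_j)f(\xi-Rz)\,d\xi.$$
For $z\in D_{j+1}$, Cauchy's theorem gives
$$
h_{j+1}-h_j=\beta R\int_{Rz}^{b_{j+1}}(G_{j+1}-G_j)f(\xi-Rz)\,d\xi+\beta R\int_{b_{j+1}}^{b_j}(g-G_j)f(\xi-Rz)\,d\xi.
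$$
Each of these three paths has length at most $2Rr_0$. We claim that each integrand, with $f$ or $f'$, is at most $C\tau_j$.

- If all levels appearing in the integrand are active, its first factor is at most $B\tau_j/s_j$. The kernel is at most $Cs_j$ by (2).
- If one of them is idle, its first factor is at most $C$, and $|\xi-Rz|\le2Rr_j$. The kernel is then at most $Ce^{-L_j^2/C}\le e^{-6L_j^{3/2}}=\tau_j$.

Both differences, with their derivatives, are therefore at most $Cr_0\tau_j$. This is at most $\tau_j$ for large $C_0$. ∎

### Proof of Lemma 4

Drop the subscript $t$ from $w$, $g$ and $\chi$. In the tower at $a$, add constants to the $h_j$ so that $h_j(a)=w(a)$. This multiplies the tolerances by at most 3.

Now $[h_j]\le C$ and $|h_j-w(a)|\le Cr_0$. So $\psi_j(z)=z+h_j(z)^{-1/\gamma}$ is holomorphic on $D_j$, with $\psi_j(a)=\chi(a)$, and
$$
|\psi_j'|\le C,\qquad[\chi-\psi_j]\le C\tau_j\ \text{ on }D_j\cap\mathbb R,\qquad[\psi_{j+1}-\psi_j]\le C\tau_j\ \text{ on }D_{j+1}. \tag{A.2}
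$$

*Step 1: classifying saving levels.* We construct finite unions of intervals $[0,\bar a]=E_0\supset\dots\supset E_m$, and set $\Delta_i=\int_{E_i}da/\rho_i$.

For $i<m$, cut $E_i$ into $k_i$ intervals $I$ with $\int_Ida/\rho_i\le1/4$. We can arrange that $k_i$ is at most $4\Delta_i$ plus the number of intervals of $E_i$. Each $I$ contains a point $a_I$ with $\rho_I:=\rho_i(a_I)\ge4|I|$.

Take $\psi_i'$ from the tower at $a_I$. It has a Taylor polynomial $P$ of degree at most $CL_{i+1}$ with error at most $\tau_i$ on $D(a_I,\rho_I/2)$. Thus
$$
|P|\le C\ \text{ on }D(a_I,\rho_I/2),\qquad|P-\chi'|\le C\tau_i\ \text{ on its diameter}. \tag{A.3}
$$
Cut $I$ into at most $CL_{i+1}$ subintervals of three kinds.

- Those with $|P|\le r_{i+1}$ make up $E_{i+1}$. On them $|\chi'|\le2r_{i+1}$.
- On those with $P<-r_{i+1}$, $\chi$ is decreasing. By monotone saving, at most one wealth level has interior saving in each.
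- Those with $P>r_{i+1}$ are *regular of rank $i$*. On them $\chi$ is increasing.

Counting the intervals of $E_{i+1}$ proves (4).

For $a$ in a regular subinterval of $I$, put
$$
p=P(a),\qquad\nu=\frac1{\rho_i(a)}+\frac4{\rho_I}+\sum_{P(z)=0}\frac1{|a-z|},
$$
counting zeros with multiplicity. Since $r_{i+1}<p\le C$, (A.3) and Schwarz's lemma show that every zero is at distance at least $r_{i+1}\rho_I/C$ from $a$. Each zero therefore contributes at most $CL_{i+1}$ to the integral of $\nu$, and
$$
\int_{\text{regular part of }I}\nu\,da\le CL_{i+1}^2. \tag{A.4}
$$

*Step 2: inverting at a regular point.* Use the tower at $a$, of rank $i$. On $D(a,1/\nu)$, the function $\psi_i'-P$ is at most $C$ in modulus, and it is at most $C\tau_i$ on the diameter.

Within one third of the radius, the diameter has harmonic measure at least $1/2$ in each half-disc. The two-constants theorem (Ransford, 1995, Section 4.3) thus gives
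$$|\psi_i'-P|\le C\sqrt{\tau_i}=Cr_{i+1}^3\quad\text{on }D(a,1/(3\nu)).$$

For $j>i$, let $\lambda_j=(1/\rho_j+8\nu)^{-1}$. Factoring $P$ gives $|P/p-1|\le e^{\nu\lambda_j}-1\le2\nu\lambda_j$ on $D(a,\lambda_j)$. Together with (A.2), this yields on that disc
$$
|\psi_j'/p-1|\le\eta_j:=2\nu\lambda_j+r_0\le\tfrac12.
$$
By (A.3), $\chi'$ obeys the same bound on the diameter, and $\chi'(a)\le(1+r_0)p$. It follows that
$$
|\psi_j(z)-\psi_j(z')|\ge p|z-z'|/2\quad\text{on }D(a,\lambda_j). \tag{A.5}
$$
By Rouché's theorem, the image of this disc contains the disc about $\chi(a)$ of radius
$$
(1-\eta_j)p\lambda_j\ge\frac{p\lambda_j}{(1+2r_0)(1+4\nu\lambda_j)}=\frac p{(1+2r_0)(1/\rho_j+12\nu)}. \tag{A.6}
$$
Likewise, the image under $\chi$ of the diameter of $D(a,\lambda_j)$ contains the diameter of this second disc.

*Step 3: defining the stack.* Call the following sets *wealth segments*:

- the three corner sets $\{x\le\underline x\}$, $\{x>\underline x:a_t(x)=0\}$ and $\{x>\underline x:a_t(x)=\bar a\}$;
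- for each regular subinterval $J$, the set $\{x>\underline x:a_t(x)\in J\cap(0,\bar a)\}$.

By monotone saving, each is an interval. Let $\delta(x)$ be the distance from $x$ to the complement in $\mathbb R$ of its segment.

Suppose that $x$ lies in the segment of a subinterval $J$ of rank $i$, and put $a=a_t(x)$. Make the levels $j\le i$ idle. For $j>i$, set
$$
\frac1{s_j}=\min\Big\{\frac1{Rr_j},\ \frac{(1+2r_0)(1/\rho_j+12\nu)}p+\frac1{\delta(x)}+\frac1{Rr_i}\Big\}. \tag{A.7}
$$
These radii are nonincreasing in $j$. At active levels put $G_j=h_j\circ\psi_j^{-1}$, which is defined by (A.6) and bounded by $C$.

Let $j$ be active, and let $\xi$ be real with $|\xi-x|<s_j$. Then $a_t(\xi)$ lies in $J$ and solves $\chi=\xi$. The map $\chi$ is increasing on the union of $J$ and the diameter of $D(a,\lambda_j)$. By Step 2, $a_t(\xi)$ therefore lies on that diameter. Now (A.2) and (A.5) give
$$|a_t(\xi)-\psi_j^{-1}(\xi)|\le C\tau_j/p.$$
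Since $g(\xi)=w(a_t(\xi))$ and $s_j\le p\le C$, we obtain $|g(\xi)-G_j(\xi)|\le C\tau_j/s_j$. If $j+1$ is also active, the same estimate with $\psi_{j+1}^{-1}(\xi)$ in place of $a_t(\xi)$ gives $|G_{j+1}-G_j|\le C\tau_j/s_j$ on $D(x,s_{j+1})$.

On the corner segments, use (A.7) with $i=0$ and without the term containing $p$. At active levels take $G_j(\xi)$ to be $0$, $\xi^{-\gamma}$ or $(\xi-\bar a)^{-\gamma}$, respectively. These functions equal $g$ on the diameter and are bounded by Lemma 2. At all remaining $x$, make every level idle.

This defines the stacks, with Borel radii and with $B$ independent of $C_0$.

*Step 4: the new mass.* Fix $j\ge1$. The wealth levels with interior saving in $E_j$ lie in $\chi(E_j)$, which has measure at most $2r_j\bar a$. They contribute at most $C$ to $\int dx/s_j$.

Apart from finitely many points, all other wealth levels lie in corner segments or in segments of rank below $j$. There are at most $3+CL_j\sum_{i<j}k_i$ of these. We bound the three summands of (A.7) in turn.

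- For the first, substitute $x=\chi(a)$, so that $dx\le(1+r_0)p\,da$. The regular subintervals involved are disjoint and lie outside $E_j$. By (A.4), the contribution is at most $(1+4r_0)(M_j-\Delta_j)+CL_j^2\sum_{i<j}k_i$.
- The second, truncated at $1/(Rr_j)$, contributes at most $CL_j$ per segment.
- The third contributes at most $\bar a/r_0$ for $i=0$. For each $1\le i<j$, it contributes at most $C$, because the segments of rank $i$ lie in $\chi(E_i)$.

Since $j\le L_j$, these bounds add up to (5). At $t=T$ there are only corner segments, and the same estimates apply. ∎

### Proof of Theorem 1

Apply Lemmas 4 and 3 alternately, starting at $T$, and attach dates to the resulting numbers. Because $\rho_j(a)=s_j(Ra)/R$, the left side of (5) at date $t$ equals $M_j(t-1)$. Put
$$N_j=\sum_{t=2}^T\Big(\frac1{r_0}+\sum_{i<j}k_i(t)\Big).$$
Multiply (5) by $(1+4r_0)^{t-1}$ and sum over dates. The masses telescope, and all weights lie between $1$ and $e^4$. Hence
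$$
\max_tM_j(t)+\sum_{t=2}^T\Delta_j(t)\le CL_j^2N_j.
$$
By (4), $N_1\le CT/r_0$ and $N_{j+1}\le CL_j^2N_j\le L_j^3N_j$, for large $C_0$. Since $\log L_j=(2/3)^{m-j}\log L_m$, we get, for $m\ge1$,
$$
M_m(t)\le\frac{CT}{r_0}\prod_{j=1}^mL_j^3\le\frac{CT}{r_0}L_m^9.
$$
Minimality of $m$ gives $r_m^6>2^{-n}$, so $L_m\le n$. If $m=0$, the mass is $\bar a/r_0$. Absorbing $C_0$ into $C$, we have $M_m(t)\le CT^2n^9$ in both cases.

Cut $[0,\bar a]$ into at most $1+4M_m(t)$ intervals $I$ of mass at most $1/4$. Each contains a point with $\rho_m\ge4|I|$. At that point, a Taylor polynomial of $h_m$ of degree $O(n)$ approximates $w_t$ within $2^{1-n}$ on $I$. Integrate to approximate $W_t$, and replace $n$ by $n+C$. ∎

### Proof of Theorem 2

*Step 1 of the algorithm.* Restrict consumption to $c\ge1/C$, which does not change $V_{t+1}$. Truncate income to $[2^{-Cq},2^{Cq}]$. On dyadic intervals, replace $u$ and $f$ by rational Taylor polynomials of polynomial degree. Choose the precisions so that these changes alter the expectation by at most $2^{-q-2}$. Maximization and expectation do not increase the error $e_{t+1}$.

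The integrand is now a semialgebraic function of $(a,y)$, described with a fixed number of variables. After adding a constant to make it positive, its integral in $y$ is a slice volume. Apply Lemma 1(b), and fill the short exceptional intervals with adjacent values. Since $W_t$ is Lipschitz, this gives $\widehat W$ in time polynomial in $q$ and the length of $\widetilde W_{t+1}$.

*Steps 2 and 3.* The projection is an exact rational computation, and acceptance is a univariate sign test. The projection has norm at most $k+1$ in the supremum norm, by Cauchy–Schwarz in the Legendre basis. So $I$ is accepted whenever $W_t$ is within $2^{-q}$ of a polynomial of degree at most $k$ on $I$.

This holds if $|I|\le2^{-q}/C$, or if the interior of $I$ contains no breakpoint from Theorem 1. There are thus $O(q)$ bisection depths, with at most $CT^2q^9$ rejections at each. After rounding, $\widetilde W_t$ has length bounded by one polynomial in $T$ and $q$, the same at every date.

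Its error is at most $e_t\le(Cq)^T2^{-q}$. This is at most $2^{-n}$ for $q=C'(n+T)^2$ with a large constant $C'$.

*Values and saving.* One more maximization gives $V_t(x)$. Take a rational $h$ of order $2^{-n}$, with $h\le2^{-n-1}$ and small enough for (A.1). Let $\hat c$ be the difference quotient in (A.1) raised to the power $-1/\gamma$. Then
$$a_t(x)-h\le x-\hat c\le a_t(x+h).$$
The quotient is at least $u'(x+h)$. So polynomially many digits of $V_t$ determine $\hat c$ within $h$, which gives $\hat a$. ∎

### Proof of Theorem 3

*Truncation.* Under every policy, Assumption 1(iv) gives
$$
\|\log X_t\|\le Z:=\|\log x_1\|+TK+dK\sum_s\|\varepsilon_s\|,\qquad|U_t|\le Ke^{d'K^2(1+Z)}.
$$
Gaussian moment bounds give $\mathbb E[e^Z\sum_t|U_t|]\le2^{\rm poly}$.

Let $\Omega=[2^{-N},2^N]^d$, and discard all payoffs from the first exit of $\Omega$ onward. An exit implies $e^Z>2^N$. So this changes the payoff of any policy by at most $2^{{\rm poly}-N}$. For polynomial $N$, the change is at most $\eta:=2^{-n}/(8T)$. Choices feasible from $\Omega$ lie in $\Omega'=[2^{-K(N+2)},2^{K(N+2)}]^{d'}$. Both sets contain polynomially many dyadic boxes.

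*Approximation.* Around each dyadic interval, take the concentric disc whose radius is the length of the interval. On products of these discs, the logarithms of all coordinates are holomorphic and polynomially bounded. Hence $U_t$ and the lognormal density $p_t(x'\mid v)$ are holomorphic and at most $2^{\rm poly}$ there. Taylor polynomials of polynomial degree achieve any prescribed error $2^{-\rm poly}$ on the boxes. Their coefficients can be computed by truncated power-series arithmetic.

Let $H$ bound all $|U_t|$ on $\Omega'$, with $H\le2^{\rm poly}$. We can choose one polynomial precision for all dates so that, whenever $|\widetilde V_{t+1}|\le T(H+1)$,
$$
\Big|\widetilde Q_t(v)-U_t(v)-\int_\Omega\widetilde V_{t+1}(x')\,p_t(x'\mid v)\,dx'\Big|\le\eta\quad\text{on }\Omega'. \tag{A.8}
$$
Since $p_t$ is a probability density, induction gives $|\widetilde V_t|\le(T-t+1)(H+1)$. Thus (A.8) holds at every date.

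*Time.* The boxes, degrees and coefficient lengths of $\widetilde Q_t$ have polynomial bounds that do not depend on $t$. The graph of $\widetilde V_t$ is defined from $\widetilde Q_t$ and $\Gamma_t$ with a fixed number of variables. After adding a constant to $\widetilde V_t$, each moment is the volume under a semialgebraic graph. By Lemma 1, every step takes polynomial time.

*Accuracy.* Let $I_t$ indicate that $X_1,\dots,X_t\in\Omega$. Summing (A.8) along any policy shows that its truncated payoff is within $T\eta$ of
$$
\widetilde V_1(x_1)-\mathbb E\sum_tI_t\big(\widetilde V_t(X_t)-\widetilde Q_t(v_t)\big).
$$
Every summand is nonnegative. So no policy has a true payoff above $\widetilde V_1(x_1)+(T+1)\eta$.

Choose a feasible $v$ with $\widetilde Q_t(v)>\widetilde V_t(x)-\eta$ when $x\in\Omega$, and any feasible $v$ otherwise. This policy earns at least $\widetilde V_1(x_1)-(2T+1)\eta$, which proves both error bounds.

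To make the choice semialgebraic, select the coordinates of $v$ one at a time. Each time, take the midpoint of the first component of the admissible set, or its left endpoint plus one if it is unbounded. This rule is expressed with a fixed number of variables, so it is computable in polynomial time. ∎

### Proof of Corollary 3.1

First impose $c,a\ge\theta$, where $\theta\le\underline x/2$. Given any policy with cash $X_t$ and consumption $c_t$, let a second agent face the same shocks and have cash $X_t'$. She consumes the point $c_t'$ of $[\theta,X_t'-\theta]$ nearest to $c_t$.

Put $\delta_t=|X_t-X_t'|$. The two savings differ by at most $\delta_t+\theta$. So $\delta_{t+1}\le R_{t+1}(\delta_t+\theta)$, and $\mathbb E\delta_t\le\theta C^T$.

If $c_t'<c_t$, then $c_t'\ge\underline x/2$ and $c_t-c_t'\le\delta_t+\theta$. The restriction therefore costs at most $\theta C^T$ in expected utility. This is below $2^{-n-1}$ for a suitable $\theta=2^{-O(n+T)}$.

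Now let the state consist of assets after the return and the levels of the income components. At date 1, use cash as the first coordinate. Let the choice consist of $c$, $a$ and copies of the income levels. The budget constraint with its floor is semialgebraic, and the autoregressive coefficients lie in $[0,1)$. So Assumption 1 holds with $K=O(n+T+1/\sigma_R)$. Apply Theorem 3 with $n+1$ digits. ∎

### Proof of Proposition 1

We reduce from the #P-hard problem of counting the subsets of positive integers $b_1,\dots,b_q$ with a given sum. Put $M=1+\sum_tb_t$, $\sigma_t=1+b_t/M$, $\theta=2^{-L}$ and $T=q+1$.

For $t\le q$, impose $c+a=x$ and $c,a\ge\theta x$. Set $U_t=\theta\log c$ and $\log X_{t+1}=\log a+\sigma_t\varepsilon_{t+1}$. At $T$, set $c=\max\{x,1\}$, $a=1$ and $U_T=\log c$. Assumption 1 holds, apart from normality, with $K=O(L)$.

Let $Z=\sum_t\sigma_t\varepsilon_{t+1}$ and $h(z)=\mathbb E\max\{z+Z,0\}$. Start from $x_1=e^z$ with $|z|\le2q+2$. Every policy has $\log X_T\le z+Z$ and $|\log c_t|=O(qL)$. The policy $c=\theta x$ attains $\log X_T=z+Z+q\log(1-\theta)$. Hence
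$$|V_1(e^z)-h(z)|=O(q^2L2^{-L}).$$
Since $h$ is 1-Lipschitz, we may replace $e^z$ by a rational approximation. So a solver for $V_1$ gives polynomially many digits of $h$.

The variable $Z$ takes values in $\mathbb Z/M$. For $z$ in that lattice,
$$h(z+1/M)-2h(z)+h(z-1/M)=\Pr(Z=-z)/M.$$
If $I$ is the set of dates with a positive shock, then
$$Z=2\Big(|I|+\sum_{t\in I}b_t/M\Big)-\sum_t\sigma_t.$$
This value determines both $|I|$ and the subset sum. With $L$ and $n$ of order $q+\log M$, we recover the exact number of subsets of each size that have the given sum. ∎
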